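# Sliding-Window Learning for Feedforward Neural Networks: Exact Worst-Case Limits under Jacobian Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the weights of a network can be learned, in the worst case, under three bounds. On a convex set of weights, the Jacobian of each data window has smallest singular value at least $\delta$ and Lipschitz constant at most $\kappa$; the noise in each window has norm at most $r>0$. Let $\rho=\kappa r/\delta^2$, and measure errors in units of $\delta/\kappa$. If $\rho<1$, the sliding-window estimator of Alessandri, Maggiore and Sanguineti, with regularization at least $5\delta^2$ and estimates in that set, has limiting error at most $\arcsin\rho$ from every initial error below $\pi/2+\sqrt{2(1-\rho)}$. No algorithm can improve the noise threshold, the limiting error or the initial radius uniformly over all network sizes and window lengths. The examples are one-hidden-layer tanh networks, and their convex set is a segment. We also find the estimator's exact tolerance to inexact minimization.

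## 1. Introduction

Training a neural network can be viewed as estimating the constant state of a nonlinear system. This view led first to algorithms based on the extended Kalman filter [2]. It also led to the sliding-window algorithm WEST of Alessandri, Maggiore and Sanguineti [1], which fits the latest data while penalizing the distance from the previous estimate. Their theorems bound the error if the noise and the initial error are small enough, and all their bounds deteriorate with the condition number of the Jacobian.

The approach was developed in [3] and, as moving-horizon estimation, in [4, 5]. Recent work gives convergence conditions for moving-horizon training of ReLU networks [6], and stable sampling and local convergence results for tanh networks [7]. These results are sufficient conditions, and we know of no matching lower bound under the hypotheses of [1].

The closest work in method is Chavent's theory of a single nonlinear least-squares problem [8]. It identifies the radius of curvature $\delta^2/\kappa$ as the scale of admissible residuals, and it excludes spurious stationary points by comparing chords with tangents. We borrow both ideas. For curves of constant speed, comparison with a circle goes back to Schwarz (see [9]).

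In this paper, we find the limits to which the two theorems of [1] can be improved, when the Lipschitz constant is taken over the whole window. A single function determines the tolerable noise, the limiting error and the radius of convergence, and the condition number plays no role. We then construct tanh networks on which no algorithm does better, even if it stores all past data and has unlimited computing power. Thus WEST, suitably regularized, is exactly minimax optimal in this setting.

## 2. The learning algorithm and its limits

Let $\gamma(w,u)\in\mathbb R^p$ be the output of a network with weights $w\in\mathbb R^n$, one hidden layer of $\nu$ units with activation $\sigma=\tanh$, and a linear output layer. The data are $y_t=\gamma(w,u_t)+\eta_t$, $t=0,1,\dots$ For $t\ge N$, let $H_t(x)$ and $Y_t$ be the columns formed by $\gamma(x,u_i)$ and by $y_i$, $i=t-N,\dots,t$. Let $D_t$ be the Jacobian of $H_t$.

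Given a prediction $\bar w_t$, let $\hat w_t$ be any global minimizer of

$$J_t(x)=\mu\|x-\bar w_t\|^2+\|Y_t-H_t(x)\|^2. \tag{1}$$

WEST computes a point $\tilde w_t$ with $\|\tilde w_t-\hat w_t\|\le\varepsilon$ and sets $\bar w_{t+1}=\tilde w_t$. The initial guess is $\bar w_N$.

**Assumption A.** A closed convex set $\mathcal W$ contains $w$ and all the $\hat w_t$.

**Assumption B.** There are $\delta,\kappa>0$ and $r\ge0$ such that, for all $t\ge N$, $x,x'\in\mathcal W$ and $\zeta\in\mathbb R^n$,

$$\|D_t(x)\zeta\|\ge\delta\|\zeta\|,\qquad \|D_t(x)-D_t(x')\|\le\kappa\|x-x'\|,\qquad \|Y_t-H_t(w)\|\le r .$$

The cost may be minimized over $\mathbb R^n$, as in [1]. It may also be minimized over a known $\mathcal W\ni w$, in which case Assumption A is automatic.

In [1], $\mathcal W$ is the convex hull of a set containing the admissible weights and the estimates. The role of $\kappa$ is played there by $k\sqrt{N+1}$, where $k$ is a Lipschitz constant for a single sample, and we read the $\delta$ of [1] as a smallest singular value. We impose the rank condition only on the windows that occur. It cannot hold on all possible windows, because a window that repeats one input has rank at most $p<n$. Injectivity is not assumed.

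Define

$$\ell=\frac\delta\kappa,\qquad \rho=\frac{\kappa r}{\delta^2},\qquad \bar\mu=\frac{\mu}{\delta^2},\qquad \bar\varepsilon=\frac\varepsilon\ell,\qquad \rho'=\rho+\bar\mu\bar\varepsilon,$$

and the concave function

$$\varphi(s)=\begin{cases}\sin s, & 0\le s\le\pi/2,\\[2pt] 1-\tfrac12(s-\pi/2)^2, & s\ge\pi/2.\end{cases}$$

For $0\le\rho<1$, the equation $\varphi=\rho$ has the two roots

$$\xi^-(\rho)=\arcsin\rho,\qquad \xi^+(\rho)=\frac\pi2+\sqrt{2(1-\rho)} .$$

Put $L=\xi^+(0)=\pi/2+\sqrt2<3$. The first theorem holds for any smooth model $\gamma$.

**Theorem 1.** *Let Assumptions A and B hold, with $\mu\ge5\delta^2$ and $\rho'<1$. If $\|\bar w_N-w\|<\ell\,\xi^+(\rho')+\varepsilon$, then*

$$\limsup_{t\to\infty}\|\tilde w_t-w\|\le\ell\,\xi^-(\rho')+\varepsilon .$$

*More precisely, choose $\xi_{N-1}\in[\xi^-(\rho'),\xi^+(\rho'))$ with $\|\bar w_N-w\|\le\ell\xi_{N-1}+\varepsilon$. Let $\xi_t$ be the unique solution in $[\xi^-(\rho'),\xi_{t-1}]$ of*

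$$\bar\mu(\xi_t-\xi_{t-1})+\varphi(\xi_t)=\rho' . \tag{2}$$

*Then $\|\tilde w_t-w\|\le\ell\xi_t+\varepsilon$ for all $t\ge N$, and $\xi_t\to\xi^-(\rho')$ geometrically.*

The next theorem supplies the matching examples. In it, the Jacobian is taken with respect to all weights and biases.

**Theorem 2.** *Let $\rho>0$, $\bar\mu\ge5$, $0<s<L$ and $0\le e\le1/\bar\mu$ satisfy*

$$|\varphi(s)-\bar\mu e|<\rho . \tag{3}$$

*There exist a one-hidden-layer tanh network with one output, data of some period $N+1$, constants $\delta,\kappa>0$, weights $w^\circ$ and a unit vector $v$ with the following properties.*

*(i) On the segment $\mathcal W=\{w^\circ+x\ell v:\ -s\le x\le\max(s,e)\}$, every $H_t$ is injective and satisfies the two Jacobian bounds of Assumption B.*

*(ii) The noise bound, with $r=\rho\delta^2/\kappa$, holds for $w=w^\circ-s\ell v$. If $e=0$, it also holds for $w=w^\circ+s\ell v$, with the same data.*

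*(iii) If $\mu=\bar\mu\delta^2$ and $\bar w_t=w^\circ+e\ell v$, then $w^\circ$ is the only global minimizer of $J_t$ in $\mathbb R^n$.*

When $e\le\bar\varepsilon$, the solver may return $w^\circ+e\ell v$ at every step. Assumptions A and B then hold, and the error equals $(s+e)\ell$ forever. This shows that Theorem 1 is sharp for every $\rho>0$, $\bar\mu\ge5$ and $\bar\varepsilon\ge0$, in the following sense.

- If $\rho'<1$, take $e=\bar\varepsilon$. Condition (3) holds for $s$ just below $\xi^-(\rho')$, so the limiting error cannot be lowered. It also holds for $s$ just above $\xi^+(\rho')$, so the initial radius cannot be enlarged.
- If $\rho'>1$, every error $x\ell$ with $0<x<L$ can persist. Indeed, $\varphi(x-e)-\bar\mu e$ is positive at $e=0$ and less than $\rho$ at $e=\min(\bar\varepsilon,1/\bar\mu,x)$. It therefore lies in $(0,\rho)$ for some admissible $e<x$, and we take $s=x-e$.

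To compare WEST with other algorithms, consider all problems that satisfy Assumption B with a given $\rho$, with $w\in\mathcal W$ and $\|\bar w_N-w\|\le R\ell$. The network size and $N$ are arbitrary. An *algorithm* is any rule that produces an estimate $w_t$ from $y_0,\dots,y_t$ and from full knowledge of the architecture, the inputs, $\mathcal W$, $\bar w_N$ and the constants. Define the minimax error

$$E(\rho,R)=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \limsup_{t\to\infty}\frac{\|w_t-w\|}{\ell}.$$

**Theorem 3.** *Let $\rho,R>0$, with $R\ne\xi^+(\rho)$ if $\rho<1$. Then*

$$E(\rho,R)=\begin{cases}\arcsin\rho, & \text{if }\rho<1\text{ and }\xi^-(\rho)<R<\xi^+(\rho),\\ R, & \text{otherwise.}\end{cases}$$

*In the first case, the value is attained by WEST with exact minimization over $\mathcal W$ and any $\mu\ge5\delta^2$. In the second, it is attained by keeping the initial guess.*

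## 3. Convergence and robustness analysis

We rescale weights by $\ell$ and outputs by $\delta^2/\kappa$. In this section, therefore, $\delta=\kappa=1$, $r=\rho$, $\mu=\bar\mu$ and $\varepsilon=\bar\varepsilon$.

**Lemma 1.** *Let $g$ be a $C^2$ curve on $[0,s]$ with $\|g'\|\ge1$ and $\|g''\|\le1$. Put $\lambda=\|g'(s)\|$ and $T=g'(s)/\lambda$. Then*

$$\langle g(s)-g(0),T\rangle\ge\varphi(s)+s\,(\lambda-\pi/2)_+ .$$

*Proof.* Let $a(\tau)=\langle g'(s-\tau),T\rangle$. The unit tangent turns at rate at most $\|g''\|/\|g'\|\le1$. Hence $a(\tau)\ge\cos\tau$ for $\tau\le\pi/2$. Since $a$ is 1-Lipschitz, $a(\tau)\ge\pi/2-\tau$ for $\tau\ge\pi/2$. Thus $a\ge\varphi'$.

Moreover, $\pi/2-\tau\ge\varphi'(\tau)$ for all $\tau\ge0$, so

$$a(\tau)\ge\lambda-\tau\ge\varphi'(\tau)+\lambda-\pi/2 .$$

Integrate the larger of the two bounds over $[0,s]$. □

A global minimizer could jump to a distant point where Lemma 1 gives no contraction. The next lemma excludes this.

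**Lemma 2.** *Let Assumptions A and B hold, with $\mu\ge5$ and $\rho<1$. Suppose that $\|\bar w_t-w\|\le d<\xi^+(\rho)$, and put $s=\|\hat w_t-w\|$. Then $s<\xi^+(\rho)$. Moreover, either $s\le\xi^-(\rho)$ or*

$$\mu s+\varphi(s)\le\mu d+\rho .$$

*Proof.* Assume $s>0$. Put $b=\xi^+(\rho)$, $v=(\hat w_t-w)/s$ and $g(x)=H_t(w+xv)$. By convexity of $\mathcal W$, Lemma 1 applies to $g$. Up to a constant,

$$J_t(w+xv)=\mu(x-d')^2+\|g(x)-Y_t\|^2,\qquad d'=\langle\bar w_t-w,v\rangle\in[-d,d].$$

The minimum of this function over $[0,s]$ is attained at $s$, so its derivative there is nonpositive. With $q=\rho-\varphi(s)$, Lemma 1 and $\|g(0)-Y_t\|\le\rho$ give

$$\mu(s-d)\le\lambda\,\bigl[q-s(\lambda-\pi/2)_+\bigr]. \tag{4}$$

Comparing the values at $s$ and $0$ gives $\mu(s-d')^2\le\mu d'^2+\rho^2$. Since $b>\pi/2$,

$$s\le b+\sqrt{b^2+\rho^2/5}\le2b+\rho/15 .$$

In particular $s\le9b/4$. Also $s\le2L<6$, because $b\le L-\rho/\sqrt2$.

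Suppose that $s\ge b$. Then

$$0\le q=\tfrac12(s-b)(s+b-\pi)\le3(s-b)\le\tfrac53 s .$$

If $\lambda\le5/3$, the right side of (4) is at most $5q/3$. If $\lambda>5/3$, it is at most

$$\lambda\bigl[q-s(\lambda-\tfrac53)\bigr]=\tfrac53q+(\lambda-\tfrac53)(q-\lambda s)\le\tfrac53q .$$

In both cases $\mu(s-d)\le5(s-b)$, which contradicts $d<b$ and $\mu\ge5$. Hence $s<b$.

Finally, if $s>\xi^-(\rho)$, then $q<0$. Since $\lambda\ge1$, inequality (4) yields $\mu(s-d)\le q$. □

*Proof of Theorem 1.* On $[0,L]$ we have $|\varphi'|\le\sqrt2$, so $x\mapsto\mu x+\varphi(x)$ is strictly increasing there. The left side of (2) is at most $\rho'$ at $\xi_t=\xi^-(\rho')$ and at least $\rho'$ at $\xi_t=\xi_{t-1}$. Hence $\xi_t$ is well defined. Furthermore,

$$\mu\varepsilon=\varphi(\xi^+(\rho'))-\varphi(\xi^+(\rho))\le\sqrt2\,\bigl(\xi^+(\rho)-\xi^+(\rho')\bigr),$$

so $\xi^+(\rho')+\varepsilon\le\xi^+(\rho)$.

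Suppose inductively that $\|\bar w_t-w\|\le\xi_{t-1}+\varepsilon$, and apply Lemma 2 with $d=\xi_{t-1}+\varepsilon$. Either $s\le\xi^-(\rho)\le\xi_t$, or

$$\mu s+\varphi(s)\le\mu\xi_{t-1}+\rho'=\mu\xi_t+\varphi(\xi_t).$$

In both cases $s\le\xi_t$, and so $\|\tilde w_t-w\|\le\xi_t+\varepsilon$.

By concavity, there is $c>0$ such that $\varphi(x)-\rho'\ge c\,(x-\xi^-(\rho'))$ on $[\xi^-(\rho'),\xi_{N-1}]$. By (2), each step multiplies $\xi_t-\xi^-(\rho')$ by at most $\mu/(\mu+c)$. □

## 4. Construction of the worst-case networks

Extend $\varphi$ as an odd function. Let $\chi$ be the even function equal to $1-\cos x$ on $[0,\pi/2]$ and to $1+x-\pi/2$ for $x\ge\pi/2$. The plane curve

$$h(x)=(\varphi(x),\chi(x))$$

is a half circle continued by two parabolic arcs, which meet at $x=\pm L$. It is $C^2$, with $\|h'\|\ge1$ and $\|h''\|=1$. It is injective on $(-L,L)$, because $\chi(x)$ determines $|x|$ and $\varphi(x)$ has the sign of $x$ there.

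Under the hypotheses of Theorem 2, the point $z=(-\bar\mu e,\chi(s))$ satisfies

$$\|z\|<3,\qquad \langle z,h'(0)\rangle=-\bar\mu e,\qquad \|z-h(-s)\|<\rho . \tag{5}$$

If $e=0$, then also $\|z-h(s)\|<\rho$.

We must reproduce this curve with a network. Universal approximation alone is not enough, since the other weight directions could decrease $\delta$ or increase $\kappa$. Lemma 3 will control $\kappa$, and Lemma 4 will control $\delta$. The density and averaging arguments in Lemma 3 are of the kind used in [10] and [11].

For even $\nu$, put $c_i^\circ=1$ for $i\le\nu/2$ and $c_i^\circ=-1$ otherwise. Let $v=(1,\dots,1)/\sqrt\nu$ and $I=[-3,3]$.

**Lemma 3.** *Let $g:I\to\mathbb R^2$ be $C^2$, and let $\theta>0$. There exist an even $\nu$, vectors $\beta^1,\dots,\beta^M\in\mathbb R^\nu$, a number $A>0$ and a linear isometry $Q:\mathbb R^2\to\mathbb R^M$ such that the map*

$$F_j(X)=\frac1A\sum_{i=1}^\nu c_i^\circ\bigl[\sigma(\sqrt\nu X_i+\beta_i^j)-\sigma(\beta_i^j)\bigr],\qquad j=1,\dots,M,$$

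*satisfies, for all $x\in I$ and $X\in\mathbb R^\nu$,*

$$\|F'(xv)v-Qg'(x)\|\le2\theta,\qquad \|F''(xv)[v,X]-\langle v,X\rangle Qg''(x)\|\le2\theta\|X\| .$$

*Proof.* The functions $x\mapsto\int\sigma'(x+\beta)\omega(\beta)\,d\beta$, with $\omega$ bounded and compactly supported, are dense in $C^1(I)$. Indeed, a functional that annihilates them defines a compactly supported distribution whose convolution with the even function $\sigma'$ vanishes. The Fourier transform of $\sigma'$ is $\pi\xi/\sinh(\pi\xi/2)$, which has no real zero. So the distribution vanishes, and with it the functional.

For $l=1,2$, choose $\omega_l$ so that this integral approximates $g_l'$ in $C^1(I)$ with error less than $\theta/2$. By adding a multiple of the indicator of a distant unit interval, we may also arrange $\int\omega_l=0$.

Take $K>\max_l\sup|\omega_l|$, a large $\Theta$, and $\alpha=1/(2K\Theta)$. Then $\alpha(K\pm\omega_l)$ are probability densities on $[-\Theta,\Theta]$. For $\beta$ drawn from the corresponding law, put

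$$f_l^\pm(x)=\alpha^{-1}\,\mathbb E\,\sigma(x+\beta).$$

The constant $K$ contributes $K[\sigma'(x+\Theta)-\sigma'(x-\Theta)]$ to $(f_l^\pm)''$, and this tends to zero on $I$ as $\Theta\to\infty$. Hence we can fix $\Theta$ so that, on $I$,

$$\bigl|\tfrac12(f_l^+-f_l^-)'-g_l'\bigr|<\theta,\qquad \bigl|\pm(f_l^\pm)''-g_l''\bigr|<\theta . \tag{6}$$

Replace each of the four laws by the uniform law on $q$ of its quantiles, at equally spaced levels. For large $q$, (6) still holds.

Choose an even $\nu\ge(\alpha\theta)^{-2}$. For each $l$, form a block of $q^\nu$ vectors $\beta$ by letting each coordinate $\beta_i$ run independently through the list with index $l$ and sign $c_i^\circ$. Put $M=2q^\nu$ and $A=\alpha\nu q^{\nu/2}$. Let $Q(z_1,z_2)$ have all its entries in block $l$ equal to $q^{-\nu/2}z_l$.

Once the factor $q^{-\nu/2}$ is removed, the Euclidean norm on a block becomes the $L^2$ norm for independent $\beta_1,\dots,\beta_\nu$. The vectors $F'(xv)v$ and $F''(xv)[v,X]$ become the random variables

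$$\frac1{\alpha\nu}\sum_ic_i^\circ\sigma'(x+\beta_i)\qquad\text{and}\qquad\frac1{\alpha\sqrt\nu}\sum_ic_i^\circ\sigma''(x+\beta_i)X_i .$$

By (6), the first has mean within $\theta$ of $g_l'(x)$. The second has mean within $\theta\nu^{-1/2}\sum_i|X_i|\le\theta\|X\|$ of $\langle v,X\rangle g_l''(x)$. Since $|\sigma'|,|\sigma''|\le1$, the variances are at most $\theta^2$ and $\theta^2\|X\|^2$. Adding the squared biases and the variances over the two blocks proves the lemma. □

We use the network with inputs $u=(u_0,\dots,u_\nu)$ and output

$$\gamma(w,u)=c_0+\sum_{i=1}^\nu c_i\,\sigma\Bigl(b_i+\sum_{j=0}^\nu a_{ij}u_j\Bigr).$$

Let $w^\circ$ have $c_i=c_i^\circ$ and $a_{ii}=1$ for $i\ge1$, and all other entries zero. For $\zeta\in\mathbb R^n$, let $X(\zeta)\in\mathbb R^\nu$ collect its $a_{i0}$-components. We regard $v$ as a unit vector of $\mathbb R^n$ supported on these components, and we write $F(\zeta)$ for $F(X(\zeta))$.

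**Lemma 4.** *There are $n-1$ inputs whose gradients $\nabla_w\gamma(w^\circ,u)$ form a basis of $v^\perp$.*

*Proof.* For $\zeta\in\mathbb R^n$,

$$\langle\nabla_w\gamma(w^\circ,u),\zeta\rangle=\zeta_0+\sum_i\Bigl[\zeta_i\sigma(u_i)+c_i^\circ\sigma'(u_i)\bigl(P_i(u_1,\dots,u_\nu)+X_iu_0\bigr)\Bigr]. \tag{7}$$

Here $\zeta_0,\dots,\zeta_\nu$ are the output-layer components of $\zeta$, and $X=X(\zeta)$. The remaining components are the coefficients of the affine functions $P_i$.

The gradient lies in $v^\perp$ exactly when $u_0\sum_ic_i^\circ\sigma'(u_i)=0$. Suppose that (7) vanishes at all such inputs. It suffices to show that $\zeta$ is a multiple of $v$.

First set $u_0=0$ and vary a single $u_i$. The functions $1,x,\sigma,\sigma',x\sigma'$ are linearly independent, as their behaviour at $\pm\infty$ shows. Hence $\zeta_i=0$ and $P_i=0$ for every $i\ge1$, and then $\zeta_0=0$.

Next set $u_0=1$. The numbers $p_i=\sigma'(u_i)$ range independently over $(0,1]$. So the linear form $\sum_ic_i^\circ X_ip_i$ vanishes on the hyperplane $\sum_ic_i^\circ p_i=0$ near its point $(\frac12,\dots,\frac12)$. All the $X_i$ are therefore equal. □

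*Proof of Theorem 2.* We fix three parameters in turn: a small $\tau$, a large integer $S$, and a large integer $\Lambda$.

*Step 1: the curve.* For $0<\tau\le1$, apply Lemma 3 with

$$g(x)=(1+\tau)^3\,h\bigl(x/(1+\tau)^2\bigr),\qquad \theta=\tau/8 .$$

Put $f(x)=F(xv)$. Since $\|g'\|\ge1+\tau$ and $\|g''\|\le1-\tau/2$, we have, on $I$,

$$\|f'(x)\|>1,\qquad \|F''(xv)[v,\cdot\,]\|<1 . \tag{8}$$

Also $f(0)=0$, and $\sup_I\|f'-Qh'\|\to0$ as $\tau\to0$.

On $I_0=[-s,\max(s,e)]$, the curve $h$ is an injective immersion. Hence $\|h(x)-h(x')\|\ge c|x-x'|$ there for some $c>0$, and $f$ is injective on $I_0$ for small $\tau$. Define

$$y^\circ=Qz-\frac{\langle Qz,f'(0)\rangle+\bar\mu e}{\|f'(0)\|^2}\,f'(0).$$

Then $\langle y^\circ,f'(0)\rangle=-\bar\mu e$, and (5) gives $\|y^\circ-Qz\|\to0$.

Fix $\tau$ so small that $f$ is injective on $I_0$, $\|y^\circ\|<3$ and $\|y^\circ-f(-s)\|<\rho$. When $e=0$, each inequality at $-s$, here and below, is also imposed at $+s$. The same argument justifies it.

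*Step 2: a limiting model.* Let the rows of $B$ be the gradients of Lemma 4, divided by $A$. Then $\ker B=\mathbb Rv$. Put

$$G_\infty(\zeta)=\bigl(F(\zeta),\,SB\zeta\bigr).$$

The vector $F'(0)^Ty^\circ+\bar\mu ev$ is orthogonal to $v$, so it equals $B^Ty'$ for some $y'$ independent of $S$. Put $y_\infty=(y^\circ,-y'/S)$.

We claim that, for large $S$, the pair $(G,y)=(G_\infty,y_\infty)$ has the following properties.

- **(a)** For $x\in I$, the smallest singular value of $G'(xv)$ exceeds $1$, and $\|G''(xv)[v,\cdot\,]\|<1$. The map $x\mapsto G(xv)$ is injective on $I_0$.
- **(b)** $G'(0)^Ty=-\bar\mu ev$, $\ \|y\|<3$, and $\|y-G(-sv)\|<\rho$.
- **(c)** For $\|\zeta\|\le2$,
$$\Phi(\zeta):=5\|\zeta\|^2+\|G(\zeta)\|^2-6\|G(\zeta)-G'(0)\zeta\|\ge\tfrac12\|\zeta\|^2 .$$

Suppose that the singular value bound failed along a sequence $S\to\infty$. By compactness, there would be $x\in I$ and a unit vector $\zeta\in\ker B$ with $\|F'(xv)\zeta\|\le1$. This contradicts (8). The rest of (a), and all of (b), follow from Step 1 and the definition of $y_\infty$.

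For (c), write $\zeta=xv+\zeta_\perp$ with $\zeta_\perp\perp v$. Let $C$ bound $\|F''\|$ on the ball of radius $2$; it does not depend on $S$. Integrate first along $v$, using (8), and then along $\zeta_\perp$. This gives

$$\|F(\zeta)-F'(0)\zeta\|\le\tfrac12x^2+C\|\zeta\|\,\|\zeta_\perp\| .$$

Therefore

$$\Phi(\zeta)\ge2\|\zeta\|^2+S^2\|B\zeta_\perp\|^2-6C\|\zeta\|\|\zeta_\perp\|\ge\|\zeta\|^2+S^2\|B\zeta_\perp\|^2-9C^2\|\zeta_\perp\|^2 .$$

For large $S$ this is at least $\|\zeta\|^2$, which proves (c) with a margin. Fix such an $S$.

*Step 3: the data.* Form a list of $N+1=M+(n-1)S^2\Lambda^2$ inputs. It contains each input $(\Lambda\sqrt\nu,\beta^j)$ once, and each input of Lemma 4 exactly $S^2\Lambda^2$ times. Let $H$ be the column of network outputs on this list, and put

$$G(\zeta)=\frac{H(w^\circ+\zeta/\Lambda)-H(w^\circ)}{A}.$$

The values of $G$ lie in the subspace of vectors whose entries agree within each group of repeated inputs. Identify this subspace isometrically with $\mathbb R^{M+n-1}$, by replacing each group with its common entry multiplied by $S\Lambda$.

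Each of the first $M$ entries of $G$ is a smooth function of $(\zeta,1/\Lambda)$, equal to $F_j(\zeta)$ at $1/\Lambda=0$. Each remaining entry has the form

$$\frac{S\Lambda}{A}\bigl[\gamma(w^\circ+\zeta/\Lambda,u)-\gamma(w^\circ,u)\bigr]$$

with $u$ fixed. Hence $G\to G_\infty$ in $C^2$ on the ball $\|\zeta\|\le3$ as $\Lambda\to\infty$.

Since $G_\infty'(0)$ has full column rank, we can choose $y\to y_\infty$ with $G'(0)^Ty=-\bar\mu ev$. The strict inequalities in (a) and (b) persist for large $\Lambda$, and so does injectivity of the immersed interval $I_0$. Since $G(0)=G_\infty(0)=0$, the function $\Phi$ changes by $o(1)\|\zeta\|^2$, uniformly for $\|\zeta\|\le2$. We can therefore fix $\Lambda$ so that $(G,y)$ satisfies (a)–(c).

Take $H(w^\circ)+Ay$ as the column of desired outputs, and repeat the inputs and outputs periodically. Every window is then a permutation of the same list. Set

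$$\delta=A\Lambda,\qquad\kappa=A\Lambda^2,$$

so that $\ell=1/\Lambda$ and $\delta^2/\kappa=A$. Now (a) gives (i), and (b) gives (ii).

For (iii), we have $J_t(w^\circ+\ell\zeta)=A^2j(\zeta)$, where

$$j(\zeta)=\bar\mu\|\zeta-ev\|^2+\|G(\zeta)-y\|^2 .$$

By (b),

$$j(\zeta)-j(0)=\bar\mu\|\zeta\|^2+\|G(\zeta)\|^2-2\langle y,\,G(\zeta)-G'(0)\zeta\rangle\ge\Phi(\zeta). \tag{9}$$

By (c), this is positive for $0<\|\zeta\|\le2$. For $\|\zeta\|>2$, the bound $e\le1/5$ gives

$$j(\zeta)-j(0)\ge\bar\mu\|\zeta\|(\|\zeta\|-2e)-\|y\|^2>16-9>0 .$$

So $\zeta=0$ is the only global minimizer. □

*Proof of Theorem 3.* The upper bounds follow from Theorem 1 and from the constant estimate $w_t=\bar w_N$.

For the lower bounds we use the two-point argument of optimal recovery [12]. Let $0<s\le R$, with $s<L$ and $\varphi(s)<\rho$. Apply Theorem 2 with $e=0$, and take $\bar w_N=w^\circ$. Both weight vectors $w^\circ\pm s\ell v$ are admissible, and the algorithm receives the same information in the two cases. Its two errors sum to at least $2s\ell$ at every time. Hence $E(\rho,R)\ge s$.

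For $R<L$, take the supremum over such $s$. It equals $\arcsin\rho$ in the first case of the theorem and $R$ in the second.

For $R\ge L$, choose $s<L$ so close to $L$ that $\varphi(s)<\rho s/R$. Apply Theorem 2 with $e=0$ and with $\rho s/R$ in place of $\rho$. Then replace its constant $\kappa$ by the larger constant $\kappa R/s$, which preserves Assumption B. In the new units the noise level is $\rho$, and the two weight vectors lie at distance $R$ from $w^\circ$. Hence $E(\rho,R)\ge R$. □

## 5. Comparisons and conclusions

Let $\Delta$ bound the largest singular value of the Jacobian. The table compares the guarantees for $\varepsilon=0$, $\mu\ge5\delta^2$ and $\kappa=k\sqrt{N+1}$. Its middle column follows from inequality (3) of [1] and from the coefficients of the quadratic equation that accompanies it.

| Quantity | Theorem 1 of [1] | Theorem 1 above |
|---|---|---|
| Threshold for $\rho$ | at most $0.15\,(\delta/\Delta)^2$ | $1$ |
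| Initial radius, in units of $\ell$ | at most $0.72\,\delta/\Delta$ | $\pi/2+\sqrt{2(1-\rho)}$ |
| Error bound, in units of $\ell$ | at least $(\Delta/\delta)\rho$ | $\arcsin\rho$ |

For large noise, the conditions of [1] bound $\mu$ from above. With exact minimization, no such bound is needed. With inexact minimization one is needed, and the sharp condition is

$$\kappa\,(\delta r+\mu\varepsilon)<\delta^3 .$$

Some lower bound on $\mu$ is also needed for general models. Take $\delta=\kappa=1$ and

$$H_t(x)=\bigl(\cos x,\ \sin x,\ \rho x/(2\pi)\bigr),\qquad w=\bar w_N=0,\qquad Y_t=H_t(2\pi).$$

For a prediction in $[0,2\pi]$, we have $J_t(2\pi)\le4\pi^2\mu$. On the other hand, $J_t(x)\ge\rho^2/4$ for $x\le\pi$, and $J_t(x)>J_t(2\pi)$ for $x>2\pi$. So if $\mu<\rho^2/(16\pi^2)$, all the exact estimates lie in $(\pi,2\pi]$, although the initial guess is correct. We do not know the smallest constant that can replace $5$ in Theorem 1.

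The networks of Theorem 2 are large, their set $\mathcal W$ is a segment, and their $\kappa$ is a Lipschitz constant for the whole window. Better bounds may hold for a fixed architecture, or for tanh networks under stronger hypotheses.

For general $C^2$ models, these qualifications are unnecessary. The model

$$\gamma(x,u)=(h(x_1),x_2,\dots,x_n)/\sqrt{N+1}$$

satisfies the Jacobian bounds on all of $\mathbb R^n$, with $\delta=\kappa=k\sqrt{N+1}=1$. By (5) and (9), it gives the same lower bounds for every $n$ and $N$.

In summary, under Assumptions A and B with $\mu\ge5\delta^2$, the guarantees of [1] can be improved up to the two roots of $\varphi=\rho'$, and no further. With exact minimization, no change of algorithm improves them in the worst case.
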